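# When is the intermediate Newton scheme intermediate? The case of large Gaussian quadratic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intermediate Newton scheme for $f(u)+g(u)=0$ updates the derivative of $f$ and freezes that of $g$. We ask whether its actual errors lie between those of Newton's method and the modified Newton method. We treat quadratic systems with correlated Gaussian coefficients, in the limit of large dimension, under a Kantorovich-type condition on the variances. The ordering holds at every step, for every admissible size of the initial residual, exactly when the coefficients of $f$ and $g$ are nonnegatively correlated. When the variance of $f$ is below an explicit bound, we find the limiting convergence factor at the root. It shows how much negative correlation makes updating $f'$ harmful, and how much makes the root unstable. One scalar, computed from the first step, restores convergence and the ordering for every correlation.

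**Keywords:** intermediate Newton scheme, comparison of splittings, random equations, convergence factor.

## 1 Introduction

Let $f,g:\mathbb R^N\to\mathbb R^N$ be differentiable and let $F=f+g$. For the equation $F(u)=0$, Uko and Ramirez Sierra [12] (see also [13]) studied the scheme

$$u_{m+1}=u_m-[f'(u_m)+g'(u_0)]^{-1}F(u_m).\tag{1}$$

Newton's method has $F'(u_m)$ in the bracket, and the modified Newton method has $F'(u_0)$.

In Remark 2 of [12] the authors order the error bounds of the three methods. They point out that this does not order the errors themselves, but state that numerical examples will always do so under the hypotheses of their Theorem 1. Some further assumption is needed. If $f(x)=x-b-x^2$ and $g(x)=(1-\epsilon)x^2$, with $b,\epsilon>0$ small, the modified method has convergence factor $2\epsilon u$, while (1) has factor $2(1-\epsilon)u/(1-2u)$. We therefore ask which property of the splitting decides the matter for a typical large system.

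We use the Euclidean norm and take $u_0=0$ and

$$f(x)_i=x_i-b_i-\sum_{j,k}\alpha_{ijk}x_jx_k,\qquad g(x)_i=-\sum_{j,k}\beta_{ijk}x_jx_k.\tag{2}$$

The $b_i$ and the pairs $(\alpha_{ijk},\beta_{ijk})$ are independent, centred and Gaussian, with

$$\mathbb E b_i^2=\frac aN,\quad \mathbb E\alpha_{ijk}^2=\frac M{2N},\quad \mathbb E\beta_{ijk}^2=\frac L{2N},\quad \mathbb E\alpha_{ijk}\beta_{ijk}=\frac C{2N}.$$

Thus $a,M,L$ are variances here, whereas in [12] they are a residual bound and Lipschitz constants. Throughout we assume

$$a>0,\qquad K:=M+2C+L>0,\qquad 2Ka<1,$$

and we put

$$t_*=\frac{1-\sqrt{1-2Ka}}K,\qquad \lambda_0=\sqrt{Kt_*}<1 .$$

The parameters stay fixed as $N\to\infty$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

W.h.p. Newton's method and the modified method converge to the same zero $u$. For $M,L>0$ we prove the following.

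1. If $Mt_*<1$, the convergence factor of (1) at $u$ has an explicit limit. This limit is smaller than that of the modified method if and only if $2C>-M(1-\lambda_0)$. It exceeds $1$ if and only if $(M+2|C|+L)t_*>1$ (Theorem 1).
2. The limiting errors of (1) are intermediate at every step and for every $a<1/(2K)$ if and only if $C\ge0$ (Theorem 2).
3. Multiplying $f'(u_m)-f'(u_0)$ by a scalar obtained from the first step gives a scheme that converges w.h.p. and is intermediate for every $C$ (Theorem 3).

Semilocal theorems for split operators [1, 12, 13] give upper bounds, which cannot decide such comparisons. The classical comparisons of actual convergence factors, due to Stein, Rosenberg and Varga [14], assume entrywise nonnegativity. Exact high-dimensional descriptions of first-order and saddle-point iterations are given in [4], and an algorithm for Gaussian polynomial systems is given in [8]. We know of no earlier comparison of partially frozen Newton schemes on random systems.

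Several of our tools are borrowed. Gaussian conditioning along an iteration is due to Bolthausen [3]. The description of Newton iterates by trees of bounded Strahler number appears in [6]. Our treatment of finite-rank perturbations follows Tao [10], and zeros of random vector fields are counted with the Kac–Rice formula in [7].

## 2 Preliminary results

The letter $c$ denotes positive constants independent of $N$. We use two published facts about an $N\times N$ matrix $G$ with entries $\zeta_{ij}/\sqrt N$, where the $\zeta_{ij}$ are independent copies of a centred Gaussian variable with $\mathbb E|\zeta|^2=1$.

**(F1)** For real or complex $\zeta$ and each fixed $k$, $\|G^k\|\le k+2$ w.h.p. (see [2] and [10, Theorem 1.4]).

**(F2)** For real $\zeta$, the quantity $N^{-1}\log|\det(I-\sigma G)|$ tends to $0$ if $\sigma\le1$, and to $\log\sigma+(\sigma^{-2}-1)/2>0$ if $\sigma>1$. The convergence in probability is uniform over $\sigma$ in compact subsets of $(0,\infty)$ (see [11]).

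Choose $p,q\in\mathbb R^2$ with $|p|^2=M$, $|q|^2=L$ and $p\cdot q=C$. Put $v=p+q$, so that $|v|^2=K$. Let $\Gamma:\mathbb R^2\otimes\mathbb R^N\otimes\mathbb R^N\to\mathbb R^N$ have independent $\mathcal N(0,1/N)$ entries, independent of $b$, and set

$$Q_w(x,y)=2^{-1/2}\,\Gamma(w\otimes x\otimes y),\qquad A_w(x)=Q_w(x,\cdot)+Q_w(\cdot,x).$$

We may realize (2) as $f(x)=x-b-Q_p(x,x)$ and $g(x)=-Q_q(x,x)$. Then (1) reads

$$u_{m+1}=u_m-[I-A_p(u_m)]^{-1}F(u_m),\qquad F(x)=x-b-Q_v(x,x).\tag{3}$$

In this section $v$ is fixed, $v=p+q$ is an arbitrary splitting, and $M,L,C$ refer to that splitting. The choice $p=v$ gives Newton's method, and $p=0$ gives the modified method.

We next define the space in which the iterates have limits. Let

$$H_1=\mathbb R,\qquad H_n=\bigoplus_{i+j=n}\mathbb R^2\otimes H_i\otimes H_j\quad(n\ge2),$$

and let $H$ be the Hilbert sum of the $H_n$. We call $n$ the degree and write $\Pi_n$ for the projection onto $H_{\le n}=H_1\oplus\dots\oplus H_n$. Put $B=\sqrt a\in H_1$ and

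$$\mathcal Q_w(X,Y)=2^{-1/2}\,w\otimes X\otimes Y,\qquad \mathcal A_w(X)=\mathcal Q_w(X,\cdot)+\mathcal Q_w(\cdot,X).$$

Then

$$\|\mathcal A_w(X)Y\|^2=|w|^2\big(\|X\|^2\|Y\|^2+|\langle X,Y\rangle|^2\big).\tag{4}$$

Define a random linear map $\pi_N$ on elements of finite degree by $\pi_NB=b$ and $\pi_N\mathcal Q_w(X,Y)=Q_w(\pi_NX,\pi_NY)$.

**Lemma 1.** *For $X,Y$ of finite degree, $\langle\pi_NX,\pi_NY\rangle\to\langle X,Y\rangle$. Moreover, w.h.p. $\|Q_w(x,y)\|\le c|w|\|x\|\|y\|$ for all $w,x,y$.*

*Proof.* The first claim holds on $H_1$ by the law of large numbers. Suppose it holds on $H_{\le n}$. Then $\iota=\mathrm{id}\otimes\pi_N\otimes\pi_N$ is asymptotically isometric on $H_2\oplus\dots\oplus H_{n+1}$, and $\pi_N=\Gamma\iota$ there.

To compute $\pi_N$ on $H_{\le n}$ one applies $\Gamma$ to finitely many tensors, each determined by $b$ and the earlier outputs. These tensors span $S=\iota(H_2\oplus\dots\oplus H_n)$. Conditionally on $b$ and these outputs, $\Gamma|_{S^\perp}$ still has independent $\mathcal N(0,1/N)$ entries.

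Let $(e_k)$ be an orthonormal basis of $H_{n+1}$, and write $\iota e_k=s_k+s_k'$ with $s_k\in S$ and $s_k'\perp S$. Then $s_k\to0$, and the $s_k'$ are asymptotically orthonormal. Since $\Gamma|_S$ is asymptotically isometric, $\Gamma s_k\to0$. By the law of large numbers, the conditionally Gaussian vectors $\Gamma s_k'$ are asymptotically orthonormal and asymptotically orthogonal to $\pi_NH_{\le n}$. This completes the induction.

For fixed unit vectors, $\langle z,Q_w(x,y)\rangle$ is $\mathcal N(0,1/(2N))$. The norm of a trilinear form is at most twice its maximum over three $1/6$-nets of the sphere, and these can be chosen with at most $13^N$ points each. A union bound, with $w$ running through a basis, gives the second claim. ∎

For random vectors $x_N\in\mathbb R^N$, defined w.h.p., and $X\in H$, we write $x_N\Rightarrow X$ if for each $\epsilon>0$ there is $Y$ of finite degree such that $\|X-Y\|<\epsilon$ and w.h.p. $\|x_N-\pi_NY\|<\epsilon$.

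By Lemma 1, this convergence respects linear combinations and inner products, and it carries $Q_w$ to $\mathcal Q_w$. Every $X\in H$ is such a limit: take $x_N=\pi_N\Pi_{n(N)}X$ with $n(N)\to\infty$ slowly enough.

**Lemma 2.** *Let $x_N\Rightarrow X$, and let $w\in\mathbb C^2$ satisfy $|w|\|X\|<1$. Then $I-\mathcal A_w(X)$ is invertible on the complexification of $H$, and w.h.p.*

$$\|[I-A_w(x_N)]^{-1}\|\le c .$$

*If $w$ is real and $y_N\Rightarrow Y$, then $[I-A_w(x_N)]^{-1}y_N\Rightarrow[I-\mathcal A_w(X)]^{-1}Y$.*

*Proof.* Write $\mathcal A=\mathcal A_w(X)$. By (4), $\mathcal A$ has norm less than $1$ on $X^\perp$. So $I-\mathcal A$ is a perturbation of rank at most one of an invertible operator. It is injective because $\mathcal A$ raises degrees, and hence it is invertible.

Fix $n$, and put $V=\pi_NH_{\le n}$ and $x=\pi_N\Pi_nX$. Write $A_w(x)$ in blocks $A_{ij}$ with respect to $V\oplus V^\perp$. Condition on $\pi_N|_{H_{\le n}}$ and on the restriction of $\Gamma$ to $\mathbb R^2\otimes V\otimes V$. This fixes $A_{11}$ and $A_{21}$.

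As $e$ runs through an orthonormal basis of $V^\perp$, the tensors $2^{-1/2}(x\otimes e+e\otimes x)$ are orthogonal to each other and to $V\otimes V$, and have norm $\|x\|$. Hence the entries of $A_{12}$ and $A_{22}$ are conditionally independent, identically distributed centred Gaussians of variance $|w|^2\|x\|^2/N$.

Choose $\sigma$ and $k$ with $|w|\|X\|<\sigma<1$ and $(k+2)\sigma^k\le1/2$. By (F1), $\|A_{22}^k\|\le1/2$ w.h.p. Hence $(I-A_{22})^{-1}$ is w.h.p. bounded by a constant independent of $n$.

The matrix $A_{12}$ has a bounded number of rows and is conditionally independent of $(I-A_{22})^{-1}A_{21}$. The latter has bounded norm and a bounded number of columns, so their product tends to $0$. By Lemma 1, the Schur complement

$$I-A_{11}-A_{12}(I-A_{22})^{-1}A_{21}$$

therefore converges, in suitable orthonormal bases, to $I-\Pi_n\mathcal A$ on $H_{\le n}$. Since $\mathcal A$ raises degrees, this limit has inverse $\Pi_n(I-\mathcal A)^{-1}$, whose norm is bounded independently of $n$.

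Block inversion now bounds $[I-A_w(x)]^{-1}$ w.h.p. by a constant independent of $n$. For large $n$, $\|x_N-x\|$ is w.h.p. as small as we wish, so Banach's lemma transfers the bound to $x_N$.

For the last assertion take $z_N\Rightarrow(I-\mathcal A)^{-1}Y$. Then $[I-A_w(x_N)]z_N-y_N\to0$, and we apply the bound. ∎

We now describe the limits of the iterates. A *shape* is a finite rooted plane tree in which every vertex has zero or two children. The space $H$ is an orthogonal sum over shapes, with one tensor factor $\mathbb R^2$ for each internal vertex. A *tree* is a shape whose internal vertices are labelled $f$ or $g$.

To the one-vertex tree we assign the vector $X_\tau=B$ and the *level* $\ell(\tau)=1$. If the root of $\tau$ has subtrees $\tau',\tau''$ of levels $i,j$, we put

$$\begin{aligned}
X_\tau&=\mathcal Q_p(X_{\tau'},X_{\tau''}),& \ell(\tau)&=\max\{i,\,j,\,\min(i,j)+1\}&&\text{for a root labelled } f,\\
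X_\tau&=\mathcal Q_q(X_{\tau'},X_{\tau''}),& \ell(\tau)&=\max\{i,j\}+1&&\text{for a root labelled } g.
\end{aligned}$$

Both rules are monotone in $i$ and $j$, and the first never exceeds the second. So changing a label from $g$ to $f$ never raises the level. With all labels $f$ the level is the Strahler number $\operatorname{st}$ of the shape, and with all labels $g$ it is the height $\operatorname{ht}$. Thus

$$\operatorname{st}(\tau)\le\ell(\tau)\le\operatorname{ht}(\tau).\tag{5}$$

Trees of different shapes give orthogonal vectors. For two labellings of one shape with $n$ internal vertices,

$$\langle X_\tau,X_{\tau'}\rangle=a^{n+1}2^{-n}M^{i}L^{j}C^{\,n-i-j},\tag{6}$$

where $i$ vertices are labelled $f$ in both trees and $j$ are labelled $g$ in both.

Define formal sums, whose norms may be infinite, by

$$U=\sum_\tau X_\tau,\qquad U_m=\sum_{\ell(\tau)\le m}X_\tau,\qquad V_m=\sum_{\operatorname{ht}(\tau)\le m}X_\tau,$$

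and put

$$E_m(p)=\|U-U_m\|^2\in[0,\infty].$$

Summing over all labellings of a shape puts $v$ at every internal vertex. So $U$ and $V_m$ do not depend on the splitting. For the same reason, $E_m(v)$ and $E_m(0)$ can be computed from any splitting by using $\operatorname{st}$ and $\operatorname{ht}$, respectively, in place of $\ell$.

We have $U=B+\mathcal Q_v(U,U)$, and the generating function of the Catalan numbers gives

$$\|U\|^2=\sum_{n\ge0}\frac1{n+1}\binom{2n}n a^{n+1}(K/2)^n=t_*.\tag{7}$$

Let $Z_j\ne0$ be the component of $U$ on the complete binary shape of height $j$.

**Lemma 3.** *(a) For $j\ge1$ and real $z\ne0$,*

$$\|U_{j+1}\|^2\ge\|Z_{j+1}\|^2\sum_{n\ge0}\big(M\|U_j\|^2\big)^n,\tag{8}$$

$$\Big\|\sum_\tau z^{\ell(\tau)}X_\tau\Big\|^2\ge z^{2j+2}\|Z_{j+1}\|^2\sum_{n\ge0}\big(|p+zq|^2\|V_j\|^2\big)^n.\tag{9}$$

*(b) $U_{m+1}\in H$ if and only if $U_m\in H$ and $M\|U_m\|^2<1$.*

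*(c) If $U_m\in H$, then the iterate $u_m$ of (3) is defined w.h.p., and $u_m\Rightarrow U_m$.*

*Proof.* (a) Start with the complete shape of height $j+1$; all its labellings have level $j+1$. Repeat the following operation $n$ times: make the current shape the left or right subtree of a new root, whose other subtree is a *side shape* of Strahler number at most $j$. The old root and the new roots are exactly the vertices whose subtrees have Strahler number $j+1$. So different choices give different shapes.

A labelling of such a shape has level at most $j+1$ exactly when all new roots are labelled $f$ and all side trees have level at most $j$. Summing squared norms over the two sides and over the side shapes, each operation contributes the factor $2\cdot(M/2)\|U_j\|^2$. This proves (8).

For (9), use only side shapes of height at most $j$. The level is then $j+1$ plus the number of new roots labelled $g$. Summation over labels puts $p+zq$ at each new root, so each operation contributes $|p+zq|^2\|V_j\|^2$.

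(b), (c) A tree with more than one vertex has level at most $m+1$ in exactly two cases. Either both subtrees have level at most $m$, or the root is labelled $f$, one subtree has level $m+1$ and the other has level at most $m$. Therefore $U_0=0$ and

$$U_{m+1}=B+\mathcal Q_v(U_m,U_m)+\mathcal A_p(U_m)(U_{m+1}-U_m).\tag{10}$$

This equation determines $U_{m+1}$ degree by degree, and it is (3) with $B,\mathcal Q,\mathcal A$ in place of $b,Q,A$.

If $U_m\in H$ and $M\|U_m\|^2<1$, Lemma 2 shows that $U_{m+1}\in H$, and that $u_m\Rightarrow U_m$ implies $u_{m+1}\Rightarrow U_{m+1}$. The converse in (b) follows from (8) if $M>0$. If $M=0$, every $U_m=V_m$ is a finite sum. Part (c) now follows by induction. ∎

When $Mt_*<1$, put

$$\lambda=\frac{|C|t_*+\sqrt{C^2t_*^2+Lt_*(1-Mt_*)}}{1-Mt_*}.\tag{11}$$

Since $|p+zq|^2=M+2C\operatorname{Re}z+L|z|^2$, for $\mu>0$ we have

$$\mu>\lambda\iff t_*\Big(M+\frac{2|C|}\mu+\frac L{\mu^2}\Big)<1\iff \max_{|z|\le1/\mu}t_*|p+zq|^2<1.\tag{12}$$

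**Proposition 1.** *There is a random vector $u\Rightarrow U$ that is w.h.p. a zero of $F$. For every splitting $v=p+q$ the following hold.*

*(a) If $E_m(p)<\infty$, then $\|u-u_m\|^2\to E_m(p)$.*

*(b) Suppose $Mt_*<1$. The derivative at $u$ of the iteration map in (3) is w.h.p. defined and equals*

$$T=[I-A_p(u)]^{-1}A_q(u).$$

*For each $\mu>\lambda$, w.h.p. $\|T^k\|\le c\mu^k$ for all $k$. If $\lambda<1$, there is $\delta>0$ such that w.h.p. every orbit of this map that starts within $\delta$ of $u$ converges to $u$.*

*(c) If $2(M+2|C|+L)a<1$, then all $E_m(p)$ are finite, and w.h.p. all the iterates are defined and converge to $u$.*

*These statements remain true if the iteration is run with a random splitting $v=p_N+q_N$ such that $p_N\to p$.*

*Proof.* Take $y_N\Rightarrow U$. Then $F(y_N)\to0$. Since $Kt_*<1$, Lemma 2 bounds $F'(y_N)^{-1}$, and Lemma 1 bounds the Lipschitz constant of $F'$. Kantorovich's theorem [9] gives w.h.p. a zero $u$ with $\|u-y_N\|\le2\|F'(y_N)^{-1}F(y_N)\|$. Hence $u\Rightarrow U$, and (a) follows from Lemma 3.

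(b) By (12) and Lemma 2, $[I-A_{p+zq}(u)]^{-1}$ is w.h.p. bounded for each $z$ with $|z|\le1/\mu$. Since $\|A_q(u)\|\le c$ w.h.p., each such bound extends to a deterministic neighbourhood of $z$. By compactness, one bound holds w.h.p. on the whole disc. Now

$$I-zT=[I-A_p(u)]^{-1}[I-A_{p+zq}(u)],\tag{13}$$

so Cauchy's estimates for $(I-zT)^{-1}$ give $\|T^k\|\le c\mu^k$.

If $\lambda<1$, take $\lambda<\mu<1$ and put $\|y\|_*=\sup_{k\ge0}\mu^{-k}\|T^ky\|$. Then $\|y\|\le\|y\|_*\le c\|y\|$ and $\|Ty\|_*\le\mu\|y\|_*$. On a ball of fixed radius about $u$, the iteration map $\Phi$ satisfies w.h.p.

$$\|\Phi(x)-u-T(x-u)\|\le c\|x-u\|^2.$$

On a smaller fixed ball, therefore, $\|\Phi(x)-u\|_*\le\frac{1+\mu}2\|x-u\|_*$.

(c) By (6), the sum $\sum_{\tau,\tau'}|\langle X_\tau,X_{\tau'}\rangle|$ is the series (7) with $M+2|C|+L$ in place of $K$, so it converges. Hence the numbers

$$E_m(p)=\sum_{\ell(\tau)>m,\ \ell(\tau')>m}\langle X_\tau,X_{\tau'}\rangle\tag{14}$$

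are finite and tend to $0$. Since $t_*\le2a$, we have $Mt_*<1$ and, by (12), $\lambda<1$. Choose $m$ with $E_m(p)<\delta^2$ and apply (a) and (b).

Replacing $p$ by $p_N$ changes each matrix inverted in these arguments by $o(1)$ in norm, which affects none of the conclusions. ∎

In particular, (c) applies to Newton's method, to the modified method, and to every splitting with $C\ge0$.

## 3 Comparison results

From now on the splitting in (2) has $M,L>0$. We first compare the spectral radii $\rho$ of the derivatives of the iteration maps at $u$. A spectral radius below $1$ is the asymptotic convergence factor [9, §10.1], and one above $1$ makes the fixed point unstable. For Newton's method it is $0$.

**Theorem 1.** *Suppose $Mt_*<1$. Let $T$ be the derivative at $u$ of the iteration map of (1), and let $T_0$ be that of the modified Newton method. Then*

$$\rho(T)\to\lambda,\qquad\rho(T_0)\to\lambda_0,$$

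*with $\lambda$ given by (11). Moreover,*

$$\lambda<\lambda_0\iff 2C>-M(1-\lambda_0),\qquad\lambda>1\iff(M+2|C|+L)t_*>1 .$$

*Proof.* We prove $\rho(T)\to\lambda$ for every splitting with $q\ne0$ and $Mt_*<1$. The case $p=0$ then gives the statement about $T_0$.

The upper bound follows from Proposition 1(b). For the lower bound fix $R>1/\lambda$. Call $x\in\mathbb R^N$ *bad* if the polynomial

$$D_x(z)=\det[I-A_{p+zq}(x)]$$

has no zero in $|z|<R$. By (13), it suffices to show that w.h.p. $u$ is not bad.

Put $\xi(t)=a+Kt^2/2$, so that $\xi(t_*)=t_*$. Choose a real $z_0$ with $|z_0|<R$ and $t_*|p+z_0q|^2>1$. Then choose $r\in(0,R/2)$ and a compact interval $J\subset(0,\infty)$, with $t_*$ in its interior, such that for $t\in J$

$$Kt<1,\qquad Kt^2<\xi(t),\qquad t|p+z_0q|^2>1,\qquad \max_{|z|\le2r}t|p+zq|^2<1 .$$

*Step 1: the conditional law.* Fix $x$ with $t=\|x\|^2\in J$, and condition on $F(x)=0$, that is, on $b+Q_v(x,x)=x$. All estimates in Steps 1 and 2 are uniform in $x$. Use an orthonormal basis whose first vector is $x/\|x\|$.

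Columns $2,\dots,N$ of $A_w(x)$ are independent of $b$, of $Q_v(x,x)$ and of the first column. Their entries are independent and centred, with variance $t|w|^2/N$.

The first column is $2t^{-1/2}Q_w(x,x)$. By Gaussian regression its entries are conditionally independent. The first has mean $(w\cdot v)t^2/\xi(t)$ and the others have mean $0$. Their common variance lies between $2t|w|^2a/(N\xi(t))$ and $2t|w|^2/N$.

Thus $I-A_w(x)$ has independent entries and mean $\operatorname{diag}(d,1,\dots,1)$, with $d$ bounded for bounded $w$. Expand its determinant in the principal minors of the centred part. These minors are orthogonal in $L^2$. So for $t|w|^2<1$,

$$\mathbb E\big[\,|\det(I-A_w(x))|^2\bigm|F(x)=0\big]\le c\sum_{k=0}^N\binom Nk k!\Big(\frac{t|w|^2}N\Big)^k\le\frac c{1-t|w|^2}.\tag{15}$$

*Step 2: a given zero is unlikely to be bad.* Put $h=N^{-1}\log|D_x|$. We claim that there are $c_1,c_2>0$ such that, for each $\epsilon>0$, with conditional probability tending to $1$,

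$$\sup_{|z|<R}h\le c_1,\qquad \sup_{|z|\le r}h\le\epsilon,\qquad h(0)\ge-\epsilon,\qquad h(z_0)\ge c_2.\tag{16}$$

The first inequality follows from $|\det W|^{2/N}\le N^{-1}\sum_{i,j}|W_{ij}|^2$ and the law of large numbers. The second follows from (15), Markov's inequality and

$$\sup_{|z|\le r}|D_x|^2\le\frac1{\pi r^2}\int_{|z|\le2r}|D_x|^2.$$

For the last two, let $w\ne0$ be real. Then $|\det(I-A_w(x))|$ is at least the absolute value of the minor formed from rows and columns $2,\dots,N$, multiplied by the distance from the first column to the span of the others. Given the other columns, this distance is the absolute value of a Gaussian variable with variance at least $c/N$. So it exceeds $1/N$ with probability tending to $1$. Apply (F2) to the minor, with $w=p$ and with $w=p+z_0q$. If $p=0$, then simply $h(0)=0$. This proves (16).

For small $\epsilon$, no harmonic function on $|z|<R$ satisfies (16). Otherwise, letting $\epsilon\to0$ and using Harnack's compactness theorem, we would obtain a harmonic function with a local maximum $0$ at the origin and a value at least $c_2$ at $z_0$, which is impossible. But $h$ is harmonic on $|z|<R$ when $x$ is bad. Hence

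$$\mathbb P\big(x\text{ is bad}\bigm|F(x)=0\big)\to0.$$

*Step 3: counting bad zeros.* The density of $F(x)$ at $0$ is

$$\varphi(x)=\Big(\frac N{2\pi\xi(t)}\Big)^{N/2}e^{-Nt/(2\xi(t))},$$

and $\det F'(x)=D_x(1)$. We use the Kac–Rice formula, which here is the area formula for $x\mapsto x-Q_v(x,x)$, integrated against the density of $b$ and then over $\Gamma$. It shows that the expected number of bad zeros with $\|x\|^2\in J$ equals

$$\int_{\|x\|^2\in J}\mathbb E\big[\,|D_x(1)|\,\mathbf 1_{\{x\text{ bad}\}}\bigm|F(x)=0\big]\,\varphi(x)\,dx .$$

By the Cauchy–Schwarz inequality, (15) with $w=v$, and Step 2, the conditional expectation tends to $0$ uniformly.

Put $s=t/\xi(t)$. On $J$ we have $d\log s/d\log t=1-Kt^2/\xi(t)\ge c_3>0$. In polar coordinates,

$$\int_{\|x\|^2\in J}\varphi\,dx=\frac{\int_J(se^{-s})^{N/2}\,dt/t}{\int_0^\infty(se^{-s})^{N/2}\,ds/s}\le\frac1{c_3}.$$

So w.h.p. there is no bad zero with $\|x\|^2\in J$. Since $\|u\|^2\to t_*$, the lower bound follows.

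*Step 4: the two criteria.* By (12), $\lambda<\lambda_0$ is equivalent to $M\lambda_0^2+2|C|\lambda_0<M+2C$. This always holds for $C\ge0$. For $C<0$, division by $1+\lambda_0$ turns it into $2|C|<M(1-\lambda_0)$. The second criterion holds because $t_*(M+2|C|/\mu+L/\mu^2)$ is strictly decreasing in $\mu$ and equals $1$ at $\mu=\lambda$. ∎

We now compare the iterates started at $u_0$, step by step. By Proposition 1, $E_m(v)$ and $E_m(0)$ are the limits of the squared errors of Newton's method and of the modified method. Whenever $E_m(p)$ is finite, it is the corresponding limit for (1).

**Theorem 2.** *(a) If $C\ge0$, then w.h.p. the scheme (1) converges to $u$, and*

$$E_m(v)<E_m(p)<E_m(0)\qquad\text{for all }m\ge2.$$

*(b) Suppose $2C<-M(1-\lambda_0)$; when $C<0$ this holds for all $a$ close to $1/(2K)$. Then there are $a'\in(0,a]$ and $m$ such that, with $a'$ in place of $a$,*

$$E_m(0)<E_m(p)<\infty .$$

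*One can take $a'=a$ if $2(M+2|C|+L)a<1$.*

*Consequently, $E_m(v)\le E_m(p)\le E_m(0)$ holds for all $m$ and all $a<1/(2K)$ if and only if $C\ge0$.*

*Proof.* (a) Convergence follows from Proposition 1(c). By (6), all terms of (14) are nonnegative. The sums for $E_m(v)$ and $E_m(0)$ are obtained by replacing $\ell$ with $\operatorname{st}$ and $\operatorname{ht}$. So (5) gives the weak inequalities for all $m$.

For $m\ge2$, take a shape of height $m+1$ in which every right child is a leaf. Its Strahler number is $2$. Labelled entirely by $g$, it contributes a positive term to $E_m(p)$ and nothing to $E_m(v)$. Labelled entirely by $f$, it contributes a positive term to $E_m(0)$ and nothing to $E_m(p)$. Both inequalities are therefore strict.

(b) Put $k_m=\|V_m\|^2$. Since $V_{m+1}=B+\mathcal Q_v(V_m,V_m)$, we have $k_{m+1}=a+Kk_m^2/2$, and so $t_*-k_{m+1}\le Kt_*(t_*-k_m)$. Different shapes are orthogonal, and hence

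$$E_m(0)=t_*-k_m\le t_*\lambda_0^{2m}.$$

By the computation in Step 4 above, the hypothesis says that $t_*|p-q/\lambda_0|^2>1$. Choose $z\in(-1/\lambda_0,0)$ and $j$ such that $k_j|p+zq|^2>1$.

Suppose $E_m(p)\le E_m(0)$ for all $m$. Then the series

$$\sum_{m\ge1}z^m(U_m-U_{m-1})=\sum_\tau z^{\ell(\tau)}X_\tau$$

converges in $H$, contrary to (9). So $E_m(p)>E_m(0)$ for some $m$. If all $E_m(p)$ are finite, we take $a'=a$. By Proposition 1(c), this covers the case $2(M+2|C|+L)a<1$.

Otherwise let $m$ be the least index with $U_m\notin H$. By Lemma 3(b), $1\le M\|U_{m-1}\|^2<\infty$. As a function of $a$, this quantity is a power series with nonnegative coefficients and no constant term. It therefore equals $1$ at some $a_1\le a$ and is less than $1$ below $a_1$.

For $a'<a_1$ we have $U_m\in H$, and (8) shows that $\|U_m\|\to\infty$ as $a'\uparrow a_1$. Meanwhile $\|U\|$ and $E_m(0)$ stay bounded. Any $a'<a_1$ close enough to $a_1$ has the required property. ∎

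**Remark 1.** The failure can occur at the second step. Suppose $Ma<1$. Then $U_2=B+\sum_{n\ge0}\mathcal A_p(B)^nZ_2$, and comparison with $U$ on the same shapes gives

$$E_2(0)-E_2(p)=\frac{Ka^2}2\sum_{n\ge1}a^n\big[2(M+C)^n-M^n\big].$$

For $M=L=1$ and $C=-1/2$ this is negative for every $a<1/2$. By Lemma 1, the hypotheses of Theorem 1 of [12] hold w.h.p. when $a$ is small. So there are families satisfying those hypotheses in which w.h.p. the second iterate of (1) is less accurate than that of the modified method.

The defect can be removed without further derivative evaluations. For real $\kappa$, consider

$$u_{m+1}=u_m-\big[F'(u_0)+\kappa\,(f'(u_m)-f'(u_0))\big]^{-1}F(u_m).\tag{17}$$

This is (3) with $\kappa p$ in place of $p$, and $u_1$ does not depend on $\kappa$. The *calibrated scheme* is (17) with

$$\hat\kappa=\frac{\langle F(u_1),y\rangle}{\|y\|^2},\qquad y=f(u_1)-f(u_0)-f'(u_0)(u_1-u_0).$$

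Thus $\hat\kappa$ is the least-squares coefficient of the first Taylor remainder of $F$ on that of $f$. Scaling one part of a derivative approximation is reminiscent of the sizing used in nonlinear least squares [5].

**Theorem 3.** *Let $C$ have either sign, and put*

$$\kappa_*=1+C/M,\qquad M_*=(M+C)^2/M,\qquad L_*=L-C^2/M.$$

*Then $\hat\kappa\to\kappa_*$, and w.h.p. the calibrated scheme is well defined and converges to $u$. Its squared error at step $m$ tends to*

$$E_m(\kappa_*p)=t_*-t_m,\qquad\text{where}\quad t_0=0,\quad t_{m+1}=\frac{a+(L_*-M_*)t_m^2/2}{1-M_*t_m}.$$

*For all $m$ we have $E_m(v)\le E_m(\kappa_*p)\le E_m(0)$. For $m\ge2$ and every real $\kappa\ne\kappa_*$,*

$$E_m(\kappa_*p)<E_m(\kappa p).$$

*Proof.* We have $u_1=b$, $F(u_1)=-Q_v(b,b)$ and $y=-Q_p(b,b)$. By Lemma 1, $\hat\kappa\to(v\cdot p)/|p|^2=\kappa_*$.

Put $q_*=v-\kappa_*p$. Then $q_*\perp p$, $|\kappa_*p|^2=M_*$ and $|q_*|^2=L_*$, so $M_*+L_*=K$. Proposition 1 applies to the splitting $v=\kappa_*p+q_*$ with $p_N=\hat\kappa p$. It gives convergence and identifies the limiting errors. The weak ordering follows from (5), (6) and (14), as in Theorem 2(a).

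Let $W_\tau$ be the tree vectors built from the pair $(p,q_*)$. By (6) they are mutually orthogonal. If $n(\tau)$ counts the labels $f$, then

$$U=\sum_\tau\kappa_*^{n(\tau)}W_\tau .$$

Write $U_m^\kappa$ for the sum $U_m$ belonging to the splitting $(\kappa p,\,v-\kappa p)$, and $U_m^*$ for the case $\kappa=\kappa_*$. Then $U_m^*$ is the part of the displayed series with $\ell(\tau)\le m$. Hence $E_m(\kappa_*p)=t_*-\|U_m^*\|^2$, and $U_{m+1}^*-U_m^*\perp U_m^*$.

For this splitting the three terms on the right of (10) are therefore orthogonal. By (4), the numbers $t_m=\|U_m^*\|^2$ satisfy

$$t_{m+1}=a+Kt_m^2/2+M_*t_m(t_{m+1}-t_m),$$

which is the stated recurrence.

For general $\kappa$, substitute $v-\kappa p=(\kappa_*-\kappa)p+q_*$ at each vertex labelled $g$ and expand. Each resulting term keeps the label $g$ or changes it to $f$, so the level does not rise. Thus $U_m^\kappa$ involves only vectors $W_\tau$ with $\ell(\tau)\le m$, whereas $U-U_m^*$ involves only those with $\ell(\tau)>m$. Applying Pythagoras' theorem on each shape, we get

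$$E_m(\kappa p)=E_m(\kappa_*p)+\|U_m^\kappa-U_m^*\|^2 .$$

For $m\ge2$, consider the shape whose left subtree is complete of height $m$ and whose right subtree is a leaf. On it, $U_m^\kappa-U_m^*$ has the component $(\kappa-\kappa_*)\mathcal Q_p(Z_m,B)$, which is nonzero when $\kappa\ne\kappa_*$. ∎

**Remark 2.** The recurrence in Theorem 3 is the majorant recurrence of [12, Proposition 1], with $M_*,L_*$ in place of the Lipschitz constants. The original weight $\kappa=1$ is the best one exactly when $C=0$.

For an example take $M=L=1$, $C=-1/2$ and $a=3/8$, so that $t_*=1/2$. The modified method converges with limiting factor $1/\sqrt2$. For (1) the spectral radius tends to $(1+\sqrt5)/2$, so the root is unstable. The calibrated scheme has $\kappa_*=1/2$, and by Proposition 1(b) it converges with factor at most $\sqrt{3/7}+o(1)$.

**Remark 3.** Suppose that $C<0$ and $\lambda<1$, but $2(M+2|C|+L)a\ge1$. In this range we have proved that the uncalibrated scheme (1) converges w.h.p. from a ball of fixed radius about $u$. We have not determined when its orbit from $u_0$ reaches that ball.
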